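# A Short Proof of Consistency for Variable Selection with Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maugis, Celeux and Martin-Magniette (2007) showed that BIC recovers the role of each variable in a model combining a Gaussian mixture with a linear regression. This note gives a short, self-contained proof of their theorem with no additional assumption. Each competing model is eliminated by one application of Markov's inequality. When the model does not contain the true density, the inequality is applied to the square root of the likelihood ratio. When the model has superfluous regressors, it is applied to the squared norm of a projection of the noise. The proof needs no law of large numbers, no envelope for the log-densities and no limit distribution.

**Key-words:** Variable Selection, Gaussian Mixture, BIC, Consistency, Hellinger Affinity

## 1 Introduction

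When individuals are clustered with a Gaussian mixture, often only some of the variables carry information about the groups. Raftery and Dean (2006) describe the remaining variables by a linear regression on the informative ones, and compare the resulting models with the BIC of Schwarz (1978). Maugis, Celeux and Martin-Magniette (2007, 2009) let the regression use a subset $J$ of the set $S$ of clustering variables. The main theorem of their 2007 report states that BIC finds the true couple $(S,J)$ with probability tending to one.

Two types of argument are available for such a result. The first type works directly with the model. Maugis *et al.* (2007) identify the limit of each normalized maximum loglikelihood by means of a Glivenko-Cantelli theorem for bracketed classes (van der Vaart, 1998). To apply it, they bound the mixture and regression log-densities from both sides and prove that the resulting envelope is integrable. For superfluous regressors, they then invoke the chi-squared limit of the likelihood ratio statistic. The extension to missing data by Ho *et al.* (2025) also relies on an integrable envelope and on the convergence of empirical Kullback-Leibler divergences.

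The second type appeals to general theorems on information criteria. The results of Sin and White (1996), Baudry (2015) and Nguyen (2024, Theorem 2) cover BIC, but they require a unique optimal parameter and a second-order nondegeneracy condition, neither of which is assumed here. Those of Nguyen (2024, Theorem 1) and Nguyen and Nguyen (2025) avoid such conditions, but they need penalties growing faster than $\ln n$.

In this note, we keep the division of the competitors into two classes made by Maugis *et al.* (2007), and replace both limit theorems with a bound on an expectation. Two observations make this short. First, once square roots of likelihoods are used in place of logarithms, the only bound required on the candidate densities is a constant upper bound. Second, two nested regressions can be compared at the same mixture parameter and the same variance matrix, which leaves only Pythagoras' theorem to apply.

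The tools are classical. Covering a compact parameter set and taking local suprema of the density is due to Wald (1949). Applying Markov's inequality to a fractional power of a likelihood ratio goes back to Chernoff (1952). Ibragimov and Has'minskii (1981, Chapter I) combine the two ideas to study maximum likelihood estimators, and Proposition 1 below is a variant of their argument; much finer inequalities are given by Wong and Shen (1995). Projecting the noise is standard in variable selection for regression (see for instance Nishii, 1984). No result from these works is assumed in the proof.

Section 2 recalls the models and the criterion. The theorem is stated and proved in Section 3, and Section 4 discusses the argument and its scope.

## 2 The models and the selection criterion

Let $\mathbf y_1,\dots,\mathbf y_n$ be independent observations with density $h$ on $\mathbb R^Q$. The $Q$ variables are grouped into blocks, which may be single variables. For a set $A$ of blocks, $\sharp A$ is the number of variables it contains and $\mathbf x^A$ is the corresponding subvector of $\mathbf x\in\mathbb R^Q$. The Gaussian density with mean $\mu$ and variance matrix $\Sigma$ is written $\phi(\cdot|\mu,\Sigma)$.

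The number $K_0$ of mixture components and the mixture form $m_0$ are known. The form specifies constraints on the proportions and variance matrices (Celeux and Govaert, 1995), whose details play no part below.

The models are indexed by the finite set $\mathcal V$ of couples $(S,J)$ of sets of blocks with $J\subseteq S$. Model $(S,J)$ consists of the densities
$$
f(\mathbf x|\theta)=\Big[\sum_{k=1}^{K_0}p_k\,\phi(\mathbf x^S|\mu_k,\Sigma_k)\Big]\,\phi(\mathbf x^{S^c}|B\mathbf w^J,\Omega),
\qquad \mathbf w^J=\begin{pmatrix}1\\ \mathbf x^J\end{pmatrix}. \tag{1}
$$
Here $\theta=(\alpha,B,\Omega)$ ranges over the parameter space $\Theta_{(S,J)}$, and $\alpha=(p_k,\mu_k,\Sigma_k)_{k\le K_0}$ is a mixture parameter of form $m_0$. If $S^c$ is empty, there is no regression and we take $J=\emptyset$.

Writing $\lambda^S$ for the number of free mixture parameters, the dimension of the model is
$$
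\Xi_{(S,J)}=\lambda^S+(1+\sharp J)\,\sharp S^c+\tfrac12\,\sharp S^c(\sharp S^c+1). \tag{2}
$$
The selected couple $(\hat S,\hat J)$ is any maximizer over $\mathcal V$ of
$$
\mathbf{BIC}(S,J)=2\sum_{i=1}^n\ln f(\mathbf y_i|\hat\theta_{(S,J)})-\Xi_{(S,J)}\ln n, \tag{3}
$$
where $\hat\theta_{(S,J)}$ is the maximum likelihood estimate. This is the sum of the clustering BIC and the regression BIC of Maugis *et al.* (2007).

## 3 Consistency of the criterion

Let $\theta^\star_{(S,J)}$ minimize the Kullback-Leibler divergence $\mathrm{KL}[h,f(\cdot|\theta)]$ over $\Theta_{(S,J)}$. Thus model $(S,J)$ contains $h$ exactly when $h=f(\cdot|\theta^\star_{(S,J)})$. The two assumptions are the following.

**(H1)** Model $(S_0,J_0)$ contains $h$, and every model $(S,J)$ containing $h$ satisfies $S=S_0$ and $J\supseteq J_0$.

**(H2)** For each $(S,J)\in\mathcal V$, both $\theta^\star_{(S,J)}$ and $\hat\theta_{(S,J)}$ lie in the compact set $\Theta'_{(S,J)}\subseteq\Theta_{(S,J)}$ of all $(\alpha,B,\Omega)$ such that

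- $\alpha$ has form $m_0$, its proportions lie in the closed simplex, $\|\mu_k\|\le\eta$, and the eigenvalues of each $\Sigma_k$ lie in $[a,b]$, where $0<a<b$;
- the operator norm of $B$ is at most $\rho$;
- the eigenvalues of $\Omega$ lie in $[a,b]$.

Maugis *et al.* (2007) phrase (H1) as uniqueness of the true model. That wording implies the one above, which is the form used in their proof and which allows for regressors added with zero coefficients. The only property of $\hat\theta_{(S,J)}$ needed below is that it maximizes the likelihood over $\Theta'_{(S,J)}$. Estimates defined by constrained maximization are therefore covered as well.

**Theorem 1** (Maugis, Celeux and Martin-Magniette, 2007)**.**
*If (H1) and (H2) hold, then $P\big((\hat S,\hat J)=(S_0,J_0)\big)\to1$ as $n\to\infty$.*

**Proof.** Set
$$
L_n(S,J)=\max_{\theta\in\Theta'_{(S,J)}}\ \prod_{i=1}^n\frac{f(\mathbf y_i|\theta)}{h(\mathbf y_i)} .
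$$
Fix $(S,J)\ne(S_0,J_0)$ and let $\gamma=\Xi_{(S,J)}-\Xi_{(S_0,J_0)}$. By (3), this couple can be selected only on the event
$$
W_n=\big\{L_n(S,J)\ge n^{\gamma/2}\,L_n(S_0,J_0)\big\}.
$$
Since $\mathcal V$ is finite, it suffices to show that $P(W_n)\to0$.

**Case 1: model $(S,J)$ does not contain $h$.** We have $L_n(S_0,J_0)\ge1$, because the true parameter belongs to $\Theta'_{(S_0,J_0)}$. Proposition 1, proved below, gives constants $N$ and $r<1$ such that $\mathbb E\sqrt{L_n(S,J)}\le Nr^n$. By Markov's inequality, whatever the sign of $\gamma$,
$$
P(W_n)\le P\big(\sqrt{L_n(S,J)}\ge n^{\gamma/4}\big)\le N r^n\,n^{-\gamma/4}\longrightarrow0. \tag{4}
$$

**Case 2: model $(S,J)$ contains $h$.** By (H1), $S=S_0$ and $J\supsetneq J_0$. Hence $\gamma=(\sharp J-\sharp J_0)\,\sharp S_0^c\ge1$ by (2).

Write $\theta^\star_{(S_0,J_0)}=(\alpha^\star,B^\star,\Omega^\star)$. Let $X$ be the design matrix, with rows $(\mathbf w_i^J)'$, and let $U$ be the noise matrix, with rows $(\mathbf y_i^{S_0^c}-B^\star\mathbf w_i^{J_0})'$. By (1), given $\mathbf y_1^{S_0},\dots,\mathbf y_n^{S_0}$, the rows of $U$ are independent $\mathcal N(0,\Omega^\star)$ vectors. In particular, $U$ is independent of $X$. Let $\Pi$ be the orthogonal projector onto the column space of $X$, and let $\|\cdot\|_F$ denote the Frobenius norm.

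Let $(\alpha,B,\Omega)$ attain the maximum $L_n(S_0,J)$. The three constraints in (H2) are separate, so $(\alpha,B^\star,\Omega)$ belongs to $\Theta'_{(S_0,J_0)}$. The likelihoods at these two points have the same mixture factor and the same determinant $|\Omega|$. The residual matrix is $U$ at the second point. Since $J_0\subset J$, it is $U-XC$ at the first point, for some matrix $C$. Therefore
$$
\begin{aligned}
2\ln\frac{L_n(S_0,J)}{L_n(S_0,J_0)}
&\le\|U\Omega^{-1/2}\|_F^2-\|(U-XC)\Omega^{-1/2}\|_F^2\\
&\le\|U\Omega^{-1/2}\|_F^2-\|(I-\Pi)U\Omega^{-1/2}\|_F^2\\
&=\|\Pi U\Omega^{-1/2}\|_F^2\ \le\ a^{-1}\|\Pi U\|_F^2 .
\end{aligned}
$$
The second line holds because $I-\Pi$ annihilates $X$ and does not increase norms. The third uses Pythagoras' theorem and the lower bound on the eigenvalues of $\Omega$.

Given $X$, the $l$-th column of $U$ has law $\mathcal N(0,\Omega^\star_{ll}I_n)$, so
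$$
\mathbb E\big[\|\Pi U\|_F^2\,\big|\,X\big]=\operatorname{tr}(\Pi)\operatorname{tr}(\Omega^\star)\le(1+\sharp J)\operatorname{tr}(\Omega^\star).
$$
By Markov's inequality, for $n\ge2$,
$$
P(W_n)\le P\big(\|\Pi U\|_F^2\ge a\gamma\ln n\big)\le\frac{(1+\sharp J)\operatorname{tr}(\Omega^\star)}{a\gamma\ln n}\longrightarrow0. \tag{5}
$$
□

It remains to prove the bound used in Case 1.

**Proposition 1.**
*Assume (H1) and (H2). If model $(S,J)$ does not contain $h$, there are constants $N<\infty$ and $r<1$ such that $\mathbb E\sqrt{L_n(S,J)}\le Nr^n$ for all $n$.*

**Proof.** Write $\Theta'=\Theta'_{(S,J)}$. For $\theta\in\Theta'$ and $\delta>0$, let
$$
g_{\theta,\delta}(\mathbf x)=\sup\{f(\mathbf x|t);\ t\in\Theta',\ \|t-\theta\|<\delta\}.
$$
This function is measurable, being a supremum of continuous functions. It is at most $(2\pi a)^{-Q/2}$ by (1) and (H2). As $\delta\to0$, it converges pointwise to $f(\cdot|\theta)$, because $f(\mathbf x|t)$ is continuous in $t$.

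Expanding (1) shows that $h$ is a finite mixture of nondegenerate Gaussian densities on $\mathbb R^Q$. Since $\sqrt{u+v}\le\sqrt u+\sqrt v$, the function $\sqrt h$ is integrable. Dominated convergence then gives
$$
\lim_{\delta\to0}\int\sqrt{g_{\theta,\delta}\,h}=\int\sqrt{f(\cdot|\theta)\,h}=1-\frac12\int\Big(\sqrt{f(\cdot|\theta)}-\sqrt h\Big)^2<1 .
$$

Each $\theta\in\Theta'$ is thus the centre of an open ball for which $\int\sqrt{g_{\theta,\delta}\,h}<1$. By compactness, finitely many of these balls cover $\Theta'$. Let $g_1,\dots,g_N$ be the corresponding functions, and let $r=\max_j\int\sqrt{g_jh}<1$. Every $f(\cdot|\theta)$ with $\theta\in\Theta'$ lies below one of the $g_j$. Hence, by independence,
$$
\mathbb E\sqrt{L_n(S,J)}\le\sum_{j=1}^N\mathbb E\prod_{i=1}^n\sqrt{\frac{g_j(\mathbf y_i)}{h(\mathbf y_i)}}=\sum_{j=1}^N\Big(\int\sqrt{g_jh}\Big)^n\le Nr^n .
$$
□

## 4 Discussion

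The proof uses only compactness, dominated convergence, orthogonal projection and Markov's inequality. Most of the original argument serves to find the limit of the normalized maximum loglikelihood in each model, whereas consistency requires only an upper bound for the competitors. Proposition 1 supplies that bound directly. It replaces Propositions 1 and 2 of Maugis *et al.* (2007), together with their auxiliary lemmas, the envelope and moment computations, and the bracketing results they quote. In Case 2, an inequality valid for every sample replaces the chi-squared limit. No estimator has to be shown to converge, and the true parameter may lie on the boundary of the compact set.

The argument also gives a little more than the theorem. By (4), a model that does not contain $h$ is selected with exponentially small probability. By (4) and (5), the total probability of error is $O(1/\ln n)$. Moreover, if $\ln n$ is replaced in (3) by a positive sequence $c_n$, the two bounds become $Nr^ne^{-\gamma c_n/4}$ and $O(1/c_n)$. Consistency therefore holds whenever $c_n\to\infty$ and $c_n/n\to0$.

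In other respects, the scope is that of the original theorem. The couple $(K_0,m_0)$ is known, and (H1) excludes representations of $h$ with another set of clustering variables. The result concerns the maximizer of the criterion, which a stepwise search need not reach.
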